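# Variation-Bounded Losses Drop Classes: A Threshold for Fitting Ability

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-tolerant losses are known to underfit when there are many classes. We prove that this failure can be permanent on clean Gaussian data, and that it is governed by the *variation ratio* $v$ of Wang et al. (2025). We study gradient flow for a linear softmax classifier with $K$ classes, started at zero and given unlimited data. On standard Gaussian inputs, the best accuracy that a loss of variation ratio $v$ can guarantee over all linear labelings lies between $v/(v+K)$ and $Cv/(Cv+K)$, for an absolute constant $C$. Hence the variation ratio must grow faster than the number of classes, which for convex losses excludes tolerance to any fixed noise rate. Class imbalance is not needed for the failure. With exactly balanced classes and a covariance of any fixed condition number above one, every fixed smooth variation-bounded loss can end with accuracy tending to zero as $K$ grows. The same holds for Variation Cross Entropy up to $v=K^{1-\varepsilon}$.

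## 1 Introduction

Large training sets contain wrong labels, and the simplest defense is to replace Cross Entropy (CE) by a robust loss. Symmetric losses such as Mean Absolute Error (MAE) (Ghosh et al. 2017) and asymmetric losses (Zhou et al. 2021) have risk minimizers that label noise does not move. In experiments, however, such losses often fail to fit even clean data with many classes (Zhang and Sabuncu 2018; Ma et al. 2020). Much of the later literature searches for a loss that is both noise-tolerant and easy to train.

Wang et al. (2025) organized this search around the variation ratio, the largest slope of the loss divided by its smallest slope. They proved that a small ratio gives noise tolerance, and argued that a moderate ratio also preserves fitting ability. Their theorems concern risk minimizers, so the second claim was left to experiments. How large must the ratio be for training to succeed? Is underfitting only a matter of slow convergence?

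In this work, we answer both questions for linear softmax classifiers. The classes that start first keep sharpening their mutual boundaries or enlarging their logits. This suppresses the probabilities of the remaining classes, and a variation-bounded loss gives those classes too little gradient ever to recover. Our contributions are as follows:

- We determine, up to a constant factor in $v$, the accuracy that losses of variation ratio $v$ can guarantee on Gaussian inputs. The threshold is $v\asymp K$.
- We prove permanent class dropping on balanced, well-conditioned Gaussian problems. Unless the top of the spectrum is nearly flat, only a vanishing fraction of the classes survives.
- We deduce that every smooth convex loss $\ell(u_y)$ that is asymmetric at a fixed noise rate fails on a clean Gaussian problem.

## 2 Preliminary

**Linear Softmax Classification.** Inputs satisfy $\mathbb E\|x\|^2<\infty$. A *teacher* $W^*$ assigns the label $y=\arg\max_k\langle w_k^*,x\rangle$, with no ties almost surely. The model outputs $u=\mathrm{softmax}(Wx)$, where $W$ has rows $w_1,\dots,w_K$. We write $\mathrm{acc}(W)$ for the probability that its largest logit is the correct one.

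**Gradient Flow.** A loss has the form $L(u,y)=\ell(u_y)$, where $\ell\in C^2[0,1]$ is strictly decreasing. Put
$$g=-\ell',\qquad \omega(u)=u\,g(u),\qquad G(u)=\ell(0)-\ell(u).$$
Training is gradient flow on $\mathcal R(W)=\mathbb E\,\ell(u_y)$:
$$\dot w_k=\mathbb E\big[\omega(u_y)(\mathbf 1\{y=k\}-u_k)\,x\big],\qquad W_0=0.\tag{1}$$
The gradient is Lipschitz, so the solution is unique and global, and it inherits every orthogonal symmetry of the data. For comparison, the CE risk is convex with infimum zero, so training with CE always gives $\mathrm{acc}(W_t)\to1$.

**Learning with Noisy Labels.** Suppose the true label $y$ is kept with probability $1-\eta$ and changed to $k$ with probability $\eta_k$. A loss is *asymmetric* for this noise if $e_y$ is the minimizer of $(1-\eta)\ell(u_y)+\sum_{k\ne y}\eta_k\ell(u_k)$ over the simplex. *Symmetric noise* has $\eta_k=\eta/(K-1)$. *Pair-flip noise* has $\eta_k=\eta$ for a single $k$.

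## 3 Fitting Ability of Variation-Bounded Losses

This section states the results. The theorems are proved in the Appendix.

### 3.1 Definitions

**Definition 1 (Variation Ratio; Wang et al. 2025).** The variation ratio is $v(L)=\max g/\min g$. The loss is *variation-bounded* if $v(L)<\infty$.

MAE has ratio $1$. Variation Cross Entropy (VCE), $\ell(u)=-\log(u+a)$, has ratio $1+1/a$.

**Definition 2 (Guaranteed Accuracy).** For standard Gaussian inputs, let
$$\mathcal A_K(v)=\sup_{v(L)\le v}\ \inf_{W^*}\ \liminf_{t\to\infty}\ \mathrm{acc}(W_t),$$
where the infimum is over all dimensions and all $K$-class teachers.

### 3.2 The Threshold

We begin with a simple guarantee that needs no distributional assumption.

**Theorem 1 (Accuracy Guarantee).** *For every input distribution, teacher and variation-bounded loss,*
$$\liminf_{t\to\infty}\mathrm{acc}(W_t)\ge G(1/K)/G(1).$$
*For each $v\ge1$, some convex loss with $v(L)\le v$ makes the right side at least $v/(v+K)$.*

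This bound uses little more than the fact that the risk never exceeds its initial value. Nevertheless, no loss does substantially better, even on Gaussian inputs in the plane.

**Theorem 2 (Collapse on Standard Gaussian Inputs).** *There are absolute constants $C_*,K_0\ge1$ with the following property. For every $K\ge K_0$ and $v\ge1$, there is a $K$-class teacher on $\mathcal N(0,I_2)$ such that, for every loss with $v(L)\le v$ and at every time $t>0$, the model predicts only four classes and*
$$\mathrm{acc}(W_t)\le\frac{C_*v}{C_*v+K}.$$

Together, the two theorems give
$$\frac{v}{v+K}\ \le\ \mathcal A_K(v)\ \le\ \frac{C_*v}{C_*v+K}.\tag{2}$$
The guaranteed accuracy tends to one exactly when $v/K\to\infty$, and to zero exactly when $v/K\to0$.

### 3.3 Balanced Classes

The teacher in Theorem 2 has unequal classes. We next consider a problem with no imbalance. Let $x\sim\mathcal N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$. Label $x$ by the index and the sign of its largest standardized coordinate $|x_k|/\sqrt{\lambda_k}$. This is a linear teacher with $K=2d$ equally likely classes $(k,\pm)$.

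We allow the loss to depend on $K$. Call it *$(B,\varepsilon)$-regular* if, after scaling so that $g(0)=1$, there is $a\in[K^{\varepsilon-1},1]$ with
$$|g(u)-1|\le Bu/a,\qquad B^{-1}\le g(u)(1+u/a)\le B\qquad(0\le u\le1).\tag{3}$$
Every fixed variation-bounded loss is regular for some $B$, with $a=1$. This includes MAE and the three losses of Wang et al. with fixed hyperparameters. VCE is $(2,\varepsilon)$-regular whenever $v(L)\le K^{1-\varepsilon}$.

**Theorem 3 (Permanent Class Dropping).** *Fix $B,\kappa\ge1$ and $\varepsilon,\delta\in(0,1]$. The following holds for all sufficiently large $d$, every $(B,\varepsilon)$-regular loss and all variances $\lambda_k\in[1,\kappa]$. Suppose that for some $\lambda$ both sets*
$$I_0=\{k:\lambda_k\le\lambda\},\qquad I_1=\{k:\lambda_k\ge(1+\delta)\lambda\}$$
*have at least $\delta d$ elements. Then the weights of all classes $(k,\pm)$ with $k\in I_0$ stay bounded for all time, and the probability of predicting any of them tends to zero. In particular,*
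$$\limsup_{t\to\infty}\mathrm{acc}(W_t)\le1-|I_0|/d.$$

For example, let the variances be evenly spaced in $[1,1.01]$. Taking $\lambda$ close to $1.01$ and $\delta$ small gives
$$\lim_{K\to\infty}\ \limsup_{t\to\infty}\ \mathrm{acc}(W_t)=0.$$
On the same data, CE reaches accuracy one.

### 3.4 Asymmetric Condition

Wang et al. proved that a loss is asymmetric for clean-label-dominant noise if
$$v(L)\le(1-\eta)/\max\nolimits_k\eta_k.\tag{4}$$
For convex $\ell$, this condition is also necessary. Moving from $e_y$ toward $e_k$ changes the noisy loss at rate $(1-\eta)g(1)-\eta_kg(0)$, which must be nonnegative, and $v(L)=g(0)/g(1)$. Substituting (4) into Theorem 2 gives the cost of robustness.

**Corollary 1.** *Let $K\ge K_0$ and $\eta>0$. Let the loss satisfy (4), as every convex asymmetric loss does. Then there is a clean linear problem on $\mathcal N(0,I_2)$ on which, at all times $t>0$:*

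1. *the error is at least $\eta/C_*$, if (4) holds for symmetric noise of rate $\eta$;*
2. *the accuracy is at most $C_*/(\eta K)$, if (4) holds for pair-flip noise of rate $\eta$.*

### 3.5 More Analyses

**Hyperparameter Analysis.** The results suggest tuning $v/K$ rather than $v$. For standalone VCE, Wang et al. chose $v\approx68$ on the 50 classes of WebVision and $v=21$ on the 14 classes of Clothing1M. Both values are of order $K$, although our constants are too crude to predict them.

**Policy Gradient.** Up to an affine map, the MAE risk is minus the expected reward of a softmax policy rewarded for the correct action. Theorem 3 therefore also shows that exact policy gradient can obtain vanishing reward on a realizable contextual bandit with well-conditioned Gaussian contexts.

**Scope.** The theorems concern population gradient flow from zero for linear models. In Theorem 3, the teacher is aligned with the principal axes. Losses that depend on more than $u_y$, such as combinations with Normalized Cross Entropy, are not covered.

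## 4 Conclusion

The variation ratio controls fitting ability as well as robustness. For convex losses, tolerance to a fixed noise rate requires $v=O(K)$, while reliable learning on clean Gaussian data requires $v/K\to\infty$. Below this threshold, training can abandon most classes forever, even when they are balanced and almost equally easy. Achieving both goals therefore requires a change of initialization, optimizer, model or form of the loss.

# Appendix

## A Related Work

Guarantees for robust losses usually describe risk minimizers (Ghosh et al. 2017; Zhou et al. 2021; Wang et al. 2025; Hu and Ma 2026). The closest studies of underfitting attribute it to small sample weights at initialization (Zhang and Sabuncu 2018; Ou and Zhang 2023; Staats et al. 2025). That explains a slow start. We are not aware of an earlier proof of permanent failure on Gaussian data, or of a threshold for it.

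Long and Servedio (2010) showed that potentials convex in the margin fail under noise on specially built distributions. Our obstruction is complementary: it concerns noise-tolerant losses and clean labels. For two classes, a sigmoid loss does learn halfspaces on Gaussian inputs, even under Massart noise (Diakonikolas et al. 2020). Noisy multiclass learning is hard for statistical queries in general (Diakonikolas et al. 2025), while specialized efficient algorithms exist for Gaussian inputs (Diakonikolas et al. 2026).

Softmax saturation causes long plateaus in tabular policy gradient (Mei et al. 2020; Li et al. 2021), but the optimum is eventually reached there. Minority collapse (Fang et al. 2021) concerns norm-constrained minimizers under class imbalance. In Theorem 3 the classes are balanced, and the failure comes from the trajectory.

## B Proofs

### B.1 Proof of Theorem 1

We correlate the gradient with the teacher, as in the perceptron argument used by Soudry et al. (2018). The risk is bounded and its gradient is bounded and Lipschitz, so $\nabla\mathcal R(W_t)\to0$. Let $\Delta(x)=\min_{k\ne y}\langle w_y^*-w_k^*,x\rangle>0$. Then
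$$\langle-\nabla\mathcal R,W^*\rangle=\mathbb E\Big[\omega(u_y)\sum_ku_k\langle w_y^*-w_k^*,x\rangle\Big]\ge(\min g)\,\mathbb E[u_y(1-u_y)\Delta].$$
Hence $u_y(1-u_y)\to0$ in probability, and $\mathbb E\,G(u_y)=G(1)\Pr(u_y>1/2)+o(1)$. The left side starts at $G(1/K)$ and never decreases. This proves the first claim.

For the second, take a smooth nonincreasing $g$ with values in $[1,v]$, equal to $v$ on $[0,1/K]$, with $\int_{1/K}^1g\le1$. ∎

### B.2 Proof of Theorem 2

Rescale time so that $1\le g\le v$. In this proof $c,C>0$ are absolute constants, $\epsilon$ is a small absolute constant chosen after them, and $K$ is large.

**The teacher.** Put $\xi=\max(|x_1|,|x_2|)$ and $b=\min(|x_1|,|x_2|)/\xi$. In each octant the Gaussian measure is $(2\pi)^{-1}e^{-\xi^2(1+b^2)/2}\xi\,d\xi\,db$. Define $b_0\in(0,1)$ by
$$v(1-b_0)=\epsilon Kb_0.\tag{5}$$
The four cones $\{b<b_0\}$ around the half-axes are the *head* classes. In each octant, cut $b\in[b_0,1]$ into $\lfloor(K-4)/8\rfloor$ equal intervals. These cones, together with at most seven unused labels, are the *tail* classes.

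The boundary rays form lines through the origin, with normals $n_i$. The convex function $\sum_i|\langle n_i,x\rangle|$ has exactly our cones as its domains of linearity. Its gradients, with zero rows for the unused labels, form the teacher.

By the symmetries of the square, the head row for the half-axis $e$ equals $se$ for a common scalar $s$, and the tail rows sum to zero. By Jensen's inequality, the tail contributes at least $K-4$ to the softmax denominator $Z$. Let $r$ be the largest norm of a tail row. We work in the region
$$s\ge0,\qquad r\le1+sK^{-1/4},\tag{6}$$
and show that the flow cannot leave it.

Let $U$ and $V=1-U$ be the total predicted probabilities of the head and the tail. Equation (1) gives $4\dot s\ge D-P$, where
$$D=\mathbb E[\mathbf 1_{\rm head}\,\omega(u_y)V\xi],\qquad P=v\,\mathbb E[\mathbf 1_{\rm tail}\,u_yU\xi].$$

**Lower bound on $D$.** Put $\xi_0=\min(1,\log K/(4s))\ge1/(1+s)$. For head inputs with $\xi\in[\xi_0,2\xi_0]$, condition (6) gives $Z\le CK$ and $V\ge1/2$. Therefore
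$$D\ge c\,b_0\,\xi_0^3\,e^{s\xi_0}/K.\tag{7}$$

**Upper bound on $P$.** On tail inputs, (6) gives
$$u_y\,e^{-\xi^2/2}\le Ce^{-\xi}\,\frac{\exp(\sqrt2K^{-1/4}s\xi)}{K+e^{s\xi}}.\tag{8}$$
By (5), (7) and (8), the inputs with $s\xi>K^{1/4}$ contribute to $P$ at most
$$C\epsilon Kb_0\,e^{-K^{1/4}/2}(1+s)^{-3}\le\epsilon D.$$

Now let $s\xi\le K^{1/4}$. In one octant, compare a tail point $x=(\xi,b\xi)$ with a head point $x'=(\xi,b'\xi)$ of class $y'$. Put $\Delta=(b-b')\xi$. Then $\|x\|^2-\|x'\|^2\ge\Delta^2$ and $r\Delta\le\Delta+1$. The head part of $Z$ is at least as large at $x$ as at $x'$, so $Z(x)\ge e^{-\Delta-1}Z(x')$. For each tail class $k$, it follows that
$$u_k(x)U(x)e^{-\|x\|^2/2}\le4e^{3\Delta+3-\Delta^2/2}\,u_k(x')u_{y'}(x')e^{-\|x'\|^2/2}.$$
The prefactor is bounded. Integrate $b$ over the interval of class $k$, whose length is at most $C(1-b_0)/K$. Then sum over $k$, average over $b'\in[0,b_0]$ and integrate in $\xi$. The result is at most $Cv(1-b_0)D/(Kb_0)=C\epsilon D$.

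Thus $P\le C\epsilon D$, and $\dot s\ge D/8>0$.

**Growth of the tail.** The term $-u_kx$ in (1) can increase $\|w_k\|$ only where $\langle w_k,x\rangle\le0$, and there $u_k\le1/Z\le V/(K-4)$. So the upper derivative of $\|w_k\|$ is at most
$$v\,\mathbb E[\mathbf 1\{y=k\}u_y\|x\|]+\frac{v}{K-4}\mathbb E[\mathbf 1_{\rm tail}u_y\|x\|]+\frac{\sqrt2D}{K-4}.$$
The right side of (8) is at most $Ce^{-\xi}/K$ when $s\xi\le2\log K$, and at most $Ce^{-\xi-s\xi/4}/K$ otherwise. Its integral against $\xi^2d\xi$ is therefore at most $C\xi_0^3/K$. By (5) and (7), the first two terms are at most $C\epsilon e^{-s\xi_0}D$.

Since $e^{-s\xi_0}=\max(e^{-s},K^{-1/4})$, we obtain $\dot r\le\frac12(e^{-s}+K^{-1/4})\dot s$, and hence
$$r\le\tfrac12\big(1-e^{-s}+sK^{-1/4}\big).$$
So (6) holds forever, and $\sqrt2\,r<s$ for all $t>0$. The largest head logit $s\xi$ then exceeds every tail logit.

The accuracy is therefore the head mass $\frac4\pi\arctan b_0\le\frac4\pi b_0$, and the error is at least $\frac2\pi(1-b_0)$. By (5), their ratio is at most $2v/(\epsilon K)$. Take $C_*=2/\epsilon$. ∎

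### B.3 Proof of Theorem 3

Classes with small weights grow according to a common clock (Lemma 1). The classes in $I_1$ become large first. Once enough weights are large, the clock can advance by only $o(1)$ in all remaining time (Lemmas 2 and 3).

Constants $c,C$ and $o(1)$ terms may depend on the fixed parameters. They are uniform in time, the loss and the variances. By (3),
$$g\le B,\qquad \omega(u)\asymp\min(u,a).$$

**Reduction.** The data are invariant under flipping $x_k$ and exchanging $(k,+)$ with $(k,-)$. Hence $w_{k,\pm}=\pm s_ke_k/\sqrt{\lambda_k}$ along the flow. Let $X_k=|x_k|/\sqrt{\lambda_k}$; these are independent half-normal variables with density $p$. From now on write
$$y=\arg\max_kX_k,\quad Z=\sum_j2\cosh(s_jX_j)\ge2d,\quad u=\frac{e^{s_yX_y}}Z,\quad\tau_k=\frac{2\sinh(s_kX_k)}Z.$$
After a constant rescaling of time, (1) becomes $\dot s_k=\lambda_k(A_k-P_k)$, where
$$A_k=d\,\mathbb E[\mathbf 1\{y=k\}\omega(u)X_k(1-\tau_k)],\qquad P_k=d\,\mathbb E[\mathbf 1\{y\ne k\}\omega(u)X_k\tau_k].$$
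We have $\dot s_k>0$ at $s_k=0$, so $s_k$, $A_k$ and $P_k$ stay nonnegative. Define
$$S=\max_ks_k,\qquad J=\mathbb E\frac1Z,\qquad\Psi=\frac1d\sum_k\frac{s_k}{\lambda_k},\qquad\Gamma=\dot\Psi.$$
Summing the equations gives
$$\Gamma=\mathbb E\Big[\frac{\omega(u)}Z\sum_j\Big(e^{s_jX_j}(X_y-X_j)+e^{-s_jX_j}(X_y+X_j)\Big)\Big].\tag{9}$$
Every term is nonnegative. In particular, $\Psi$ is nondecreasing. The integrand in (9) is at least $\omega(u)(1-u)$ times the gap between the two largest $X_j$.

**Gaussian facts.** Define $q$ by $\Pr(X_1>q)=1/d$. Then $(2-o(1))\log d\le q^2\le2\log d$. For $z\ge1$ we have $p(z)\asymp z\Pr(X_1>z)$, so $p\asymp q/d$ on $[q,q+2/q]$. Shifting the density gives $\Pr(X_1>q-1)\ge e^{q-1/2}/d$ and $\Pr(X_1>q+1)\le e^{-q}/d$. Thus, for $|I|\ge\delta d/2$,
$$\Pr\big(\max\nolimits_IX_j<q-1\big)\le d^{-10},\qquad\Pr\big(\max\nolimits_IX_j>2q\big)\le d^{-5/2}.\tag{10}$$

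Let $Z_I\le Z$ denote $Z$ with $s_j$ replaced by $0$ for $j\in I$. Harris's inequality (1960) says that two nonincreasing functions of independent variables are nonnegatively correlated. It gives
$$\mathbb E\big[\mathbf 1\{X_j\le q\ \ \forall j\notin I\}/Z_I\big]\ge J/4.\tag{11}$$

Put $\sigma=\varepsilon/10$ and $H=\log(10/\delta)$.

**Lemma 1 (Common Clock).** *Suppose $qs_j\le H$ for all $j\in I_0$. There is a quantity $N\asymp J$, continuous in $s$, such that:*

1. *$A_k\le(1+o(1))\,qe^{qs_k}N$ for $k\in I_0$;*
2. *$A_k\ge(1-o(1))\,qe^{(q-1)s_k}N$ whenever $s_k\le\sigma q$;*
3. *$P_k\le Cs_ke^{s_k^2/2}(\Gamma/q+J/d)$ whenever $s_k\le\sigma q$.*

*Proof.* Let $s_k\le\sigma q$ and $I=I_0\cup\{k\}$. Since $\mathbb E\cosh(sX_1)=e^{s^2/2}$, the mean of $Z$ given the coordinates outside $I$ is $Z_I+o(d)\le2Z_I$. Jensen's inequality gives
$$\mathbb E[1/Z_I]\le2J.\tag{12}$$

Let $\mathcal E=\{|X_y-q|\le1\}$ and $N_k=d\,\mathbb E[\mathbf 1\{y=k\}\mathbf 1_{\mathcal E}/Z]$. Let $N$ be the average of $N_j$ over $I_0$, so $N\le J/\delta$. On $\mathcal E$, an index with weight at most $\sigma q$ contributes at most $2d^{3\sigma}=o(Z)$ to $Z$. Exchanging $X_k$ with $X_j$ for $j\in I_0$ thus shows $N_k=(1+o(1))N$. Restricting to $q<X_k\le q+1$ and using (11) shows $N_k\ge cJ$.

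On $\mathcal E\cap\{y=k\}$ we have $u=o(a)$, so $g(u)=1+o(1)$ and $\tau_k=o(1)$. This proves part 2, and bounds the contribution of $\mathcal E$ in part 1. For $k\in I_0$, the remaining contribution is, by (10) and (12), at most
$$CdJ\,\mathbb E\big[X_ke^{HX_k/q};X_k>q+1\big]+Cqd^{-9}J=o(qN).$$

For part 3, let $y'=\arg\max_{j\ne k}X_j$ and $u'=e^{s_{y'}X_{y'}}/Z_{\{k\}}$. When $y\ne k$ we have $u\le u'$. Since $\mathbb E[X_1\sinh(sX_1)]=se^{s^2/2}$,
$$P_k\le Cd\,s_ke^{s_k^2/2}\,\mathbb E[\omega(u')/Z_{\{k\}}].$$
Let $\Omega$ be the event that $\max_{j\in I_0\setminus\{k\}}X_j\in[q-1,2q]$. By (10) and (12), its complement contributes at most $J/d^2$ to the last expectation. On $\Omega\cap\{X_k\le1\}$ we have $y=y'$, $X_y\ge q-1$, $Z\le2Z_{\{k\}}$ and $\sum_je^{-s_jX_j}\ge cd$. So (9) gives $\Gamma\ge cqd\,\mathbb E[\mathbf 1_\Omega\,\omega(u')/Z_{\{k\}}]$. ∎

The next lemma prevents a few classes from taking over the model.

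**Lemma 2 (Early Gain).** *Fix an integer $M$. There is a time $t_1$ with $\Psi(t_1)=O(1/q)$ such that, for all $t\ge t_1$ and every set $I$ of $M$ indices,*
$$\sum_{k\notin I}\mathbb E[u\mid y=k]\ge\frac1{4B}.\tag{13}$$

*Proof.* The gain $\mathcal G=\mathbb E\,G(u)$ is nondecreasing and $G(u)\le Bu$. So it suffices to reach $d\,\mathcal G\ge MG(1)+1/4$. Initially $d\,\mathcal G=1/2+o(1)$, and we may take $t_1=0$ if $MG(1)\le1/5$. Otherwise, the bound $G(1)\le Ba\log(1+1/a)$ shows that $a\ge c$, and hence $g\ge c$.

Let $Q=\sum_k\min(d,e^{qs_k})$. For a large constant $C_1$, let $t_1$ be the first time at which $Q=C_1d$ or $S=4q$. Consider $t\le t_1$. Call $k$ *big* if $e^{qs_k}\ge d$. There are at most $C_1$ big indices.

*The gain.* The other indices have $s_k\le q$. Their expected contribution to $Z$ is at most $2\sum e^{qs_k/2}\le2\sqrt{C_1}\,d$, by Cauchy–Schwarz. With probability $1-o(1)$, each big index has $X_j\le q/10$ and contributes at most $2d^{0.8}$. By Markov's inequality, the event
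$$E_k=\{X_j\le q\ \ \forall j\ne k,\quad Z_{\{k\}}\le40\sqrt{C_1}\,d\}$$
has probability at least $1/e-1/19-o(1)\ge1/4$. On $E_k\cap\{X_k>q\}$ we have $u\ge\min(d,e^{qs_k})/(42\sqrt{C_1}\,d)$. Hence
$$\mathcal G\ge cQ/(\sqrt{C_1}\,d^2),$$
with $c$ independent of $C_1$. Fix $C_1$ so that $Q=C_1d$ implies the required gain.

*The time.* Jensen's inequality gives $\Psi\le(\log C_1)/q+4qC_1/d=O(1/q)$. At least $d/2$ indices have $e^{qs_k}\le2C_1$. For these $k$, on $E_k\cap\{q<X_k\le q+1\}$ we have $Z\le Cd$ and $\sum_je^{-s_jX_j}\ge cd$. So (9) gives $\Gamma\ge cq/d$, and $t_1\le Cd/q^2$.

*The largest weight.* Suppose $s_k=S\ge3q$. We have $1-\tau_k\le\min(1,Z_{\{k\}}e^{-SX_k})$. The event $X_y\notin[q-1,2q]$ and the indices that are not big together contribute $O(q/d^2)$ to $A_k$. For a big $j\ne k$, condition on $y=k$ and $X_k=z\in[q-1,2q]$. Since $p(z')\le p(z)e^{z(z-z')}$ for $z'\le z$,
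$$\mathbb E\,e^{-S(z-X_j)}\le\frac{2p(z)}{S-z}\le C\Pr(X_1>z).$$
The last probability has mean $1/(d+1)$ when $z$ is distributed as $X_y$. Thus $\dot s_k\le Cq/d$, and $S\le3q+O(1/q)$ up to time $t_1$. It follows that $Q(t_1)=C_1d$. ∎

**Lemma 3 (The Clock Stops).** *Fix $c_0\in(0,\sigma]$ and put $\gamma=c_0/60$. At every time with $\Psi\ge c_0q$,*
$$J\le d^{-\gamma}\,\Gamma/(1+\Psi)^2.$$

*Proof.* Let $M=\lceil15/\gamma\rceil$. Call the $M$ indices of largest weight *leaders*, and let $s_*$ be the smallest of their weights. Since $\Psi$ is nondecreasing, (13) applies.

Let $s_i=S$ and let $k$ be a non-leader. Given $y=k$ and $X_k\in[q-1,2q]$, the density of $X_i$ is at most $2$. Also $u\le\min\big(1,e^{s_kX_k}/(d+e^{SX_i})\big)$. Integrating over $X_i$ and using (10) gives
$$\mathbb E[u\mid y=k]\le d^{-2}+\begin{cases}C(qs_*+1)/S&\text{always},\\ d^{-1/2}/S&\text{if }s_k\le q/10.\end{cases}\tag{14}$$
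With (13), this yields
$$S\le Cd(qs_*+1).\tag{15}$$

*Case 1: $s_*>d^\gamma$.* Then $S\le s_*^{2/\gamma}$. Bounding the largest leader coordinate below by their mean gives $J\le(M/s_*)^M$. Let $j$ have the second largest weight, and consider the event
$$X_j\in[q+1,q+2],\qquad s_jX_j-SX_i\in[1,2],\qquad X_l\le q\quad(l\ne i,j).$$
Its probability is at least $cd^{-4}/S$. On it, $y=j$, the gap between the two largest coordinates is at least $1/S$, and $1/2\le u\le1/(1+e^{-2})$. Since $\omega(u)\ge c/d$, we get $\Gamma\ge cd^{-5}S^{-2}$. As $\Psi\le S$,
$$d^{-\gamma}\Gamma/(1+\Psi)^2\ge cd^{-6}S^{-4}\ge cs_*^{-14/\gamma}\ge J.$$

*Case 2: $s_*\le d^\gamma$.* By (15), $\Psi\le s_*+MS/d\le Cqd^\gamma$, so $(1+\Psi)^2\le d^{3\gamma}$.

We claim that at least $d^{1-2\gamma}$ non-leaders have $s_k\ge c_0q/4$. Otherwise $c_0q\le\Psi\le c_0q/4+d^{-\gamma}+MS/d$, so $S\ge cqd$. Then (14) bounds the sum in (13) by $d^{-1}+Cqd^{1-\gamma}/S+d^{1/2}/S=o(1)$, a contradiction.

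Sort these indices by weight into at most $qd^\gamma+1$ bins of length $1/q$. By Cauchy–Schwarz, at least $d^{2-6\gamma}$ ordered pairs $k\ne j$ share a bin. For each pair, consider the event
$$X_j\in[q,q+1/q],\qquad X_k-X_j\in[d^{-\gamma},2d^{-\gamma}],\qquad X_l\le q\quad(l\ne j,k).$$
These events are disjoint, and the conditions on $(X_j,X_k)$ have probability at least $cd^{-2-\gamma}$.

On the event, $y=k$ and $|s_kX_k-s_jX_j|\le4$. Hence $1-u\ge c$ and $Z\le Z_{\{j,k\}}+Ce^{s_kX_k}$. Also $e^{s_kX_k}\ge d^{c_0/4}=d^{15\gamma}$. Therefore $u\ge d^{15\gamma}/(2Z_{\{j,k\}})$. This lower bound is at most $a$, so
$$\omega(u)\ge cd^{15\gamma}/Z_{\{j,k\}}.$$
The gap is at least $d^{-\gamma}$. Now (9) and (11) give
$$\Gamma\ge c\,d^{2-6\gamma}\cdot d^{-2-\gamma}\cdot d^{15\gamma}\cdot d^{-\gamma}J=cd^{7\gamma}J\ge d^\gamma(1+\Psi)^2J.\qquad∎$$

**Completion of the proof.** Let $t^*$ be the first time at which $qs_k=H$ for some $k\in I_0$. Let $t_0$ be the first time at which $\Psi=c_0q$, for a small constant $c_0$ chosen below. Either time may be infinite. Up to $t^*$, define the clock $\theta(t)=\int_0^tq^2N$, and put
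$$\theta_1=\frac1{(1+\delta/2)\lambda}.$$

We claim that $\theta<\theta_1$ at every time up to $\min(t_0,t^*)$. Suppose instead that $\theta(t')=\theta_1$ at such a time. For $k\in I_1$, let $\varphi_k=\exp(-(q-1)\min(s_k,\sigma q))$. It has derivative zero almost everywhere on $\{s_k\ge\sigma q\}$. The function $qse^{s^2/2-(q-1)s}$ is bounded on $[0,\sigma q]$. So on $\{s_k<\sigma q\}$, parts 2 and 3 of Lemma 1 give
$$-\dot\varphi_k\ge(1-o(1))\lambda_k\dot\theta-C\Gamma/q,$$
with $C$ independent of $c_0$.

Integrate, using $0\le\varphi_k\le1$ and $\int_0^{t'}\Gamma\le c_0q$. For small $c_0$, the clock time spent with $s_k<\sigma q$ is at most
$$\frac{1+Cc_0+o(1)}{(1+\delta)\lambda}\le\Big(1-\frac\delta5\Big)\theta_1.$$
Thus each $k\in I_1$ has $s_k\ge\sigma q$ for a fraction at least $\delta/5$ of the clock time. The clock average of $\Psi$ on $[0,t']$ is then at least $\delta^2\sigma q/(5\kappa)$. This contradicts $\Psi\le c_0q$ once $c_0<\delta^2\sigma/(5\kappa)$, and proves the claim.

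By Lemma 3, between $t_0$ and $t^*$ the clock advances by at most
$$Cq^2d^{-\gamma}\int_0^\infty\frac{d\Psi}{(1+\Psi)^2}=o(1).$$
So $\theta\le\theta_1+o(1)$ up to $t^*$. For $k\in I_0$, part 1 of Lemma 1 and $P_k\ge0$ now give
$$e^{-qs_k}\ge1-(1+o(1))\lambda\theta\ge\delta/3-o(1)>e^{-H}.$$
Hence $t^*=\infty$, and these weights stay below $H/q$ forever.

Finally, $\int_0^\infty J\,dt<\infty$, because $N\asymp J$ and the clock is bounded. For fixed $d$ the derivative of $J$ is bounded, so $J\to0$ and $Z\to\infty$ in probability. The model can predict a class indexed by $I_0$ only if $Z\le2d\,e^{HX_y/q}$. The probability of this event tends to zero. These classes have total mass $|I_0|/d$, which proves the theorem. ∎
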